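# The Price of Freezing: Optimal Round Complexity of Split Federated Training under Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-mode automatic differentiation lets a federated client train with little more memory than inference needs, but each pass yields only one directional derivative. Spry compensates by splitting the trainable weights among the clients. We determine how many rounds such split training needs in high dimension. The clients share a convex $L$-smooth objective whose Hessian has trace at most $\tau$ and whose minimizer lies within distance $D$.

With $K$ passes per client and $R$ rounds, the optimal error is $\widetilde\Theta(\min\{L,\tau/K\}D^2/R^2)$. A new algorithm, Scout, attains this rate by training in random subspaces. The lower bound holds for every randomized algorithm with finite-precision passes, whether or not it splits. If each client is confined to $k$ dimensions but has unlimited computation and bandwidth, the optimal error is $\Theta(\min\{L/R^2,\tau/(kR^3)\}D^2)$, with no logarithmic gap. Splitting along a fixed partition, such as by layers, achieves neither gain. Its error is $\widetilde\Omega(\min\{L/R^2,\tau/R^3\}D^2)$ however large the blocks are.

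## 1 Introduction

In federated learning (FL), clients alternate between local training and rounds of communication with a server. Clients that cannot store activations can use Forward-mode Auto-Differentiation (AD) instead of backpropagation [1]. One gradient of a model with $d$ trainable weights then costs $d$ passes.

Panchal et al. [2] proposed Spry to spread this cost over the federation. Each of $M$ clients trains about $d/M$ weights and freezes the rest. In their experiments, splitting decides whether forward-mode training of the larger models converges. Their analysis uses a step size of order $1/d$. It does not identify what local training on a block contributes, or what freezing costs.

Existing theory offers two baselines. The clients can assemble one gradient per round, which gives error $O(LD^2/R^2)$ with acceleration. Alternatively, one client can work alone. Forward-only finetuning is commonly explained by a small Hessian trace $\tau\ll dL$ [3, 4]. This permits steps of size $1/\tau$, and hence at best error of order $\tau D^2/(KR)$ for plain descent. The first baseline makes no use of local steps, and the second makes no use of the other clients. For stochastic gradient oracles, the better of the two analogous accelerated methods is optimal [5].

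In this paper, we show that split training can improve on both baselines, and we find the limits of the improvement. The table gives the errors in the parameter ranges of Section 4, with $D=1$.

| Resources of a client in one round | Error after $R$ rounds |
|---|---|
| One block of a fixed partition | $\widetilde\Omega(\min\{L/R^2,\ \tau/R^3\})$ |
| $K$ passes | $\widetilde\Theta(\min\{L/R^2,\ \tau/(KR^2)\})$ |
| Unlimited passes in $k$ dimensions | $\Theta(\min\{L/R^2,\ \tau/(kR^3)\})$ |

Our contributions are as follows.

1. **Scout**, an efficient split algorithm in which the gain from local steps multiplies the gain from acceleration.
2. **A matching lower bound for all algorithms.** It needs no sampling noise. It rests on a communication lower bound for applying a product of random rotations to a vector after extensive preprocessing.
3. **The price of freezing, up to constant factors.** Clients confined to $k$ dimensions can reach a cubic rate and cannot exceed it.
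4. **A lower bound for fixed partitions**, which covers Spry's layer assignment.

## 2 Forward-mode AD and Split Training

This section fixes the model. Related work is discussed in Appendix A.

**Objectives.** The clients share a convex function $F:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient. We assume that $\operatorname{tr}\nabla^2F\le\tau$ almost everywhere, where $L\le\tau\le dL$, and that some minimizer $x^*$ has $\|x^*\|\le D$. Write $F^*=F(x^*)$. The ratio $\tau/L$ is the *effective rank*. The directions of high curvature may change from point to point.

**Passes.** A pass takes a point $x$ and a unit vector $v$. It returns the value $F(x)$ and the Jacobian-vector product $\langle\nabla F(x),v\rangle$. At precision $b$, their errors are at most $2^{-b}L(D+\|x\|)^2$ and $2^{-b}L(D+\|x\|)$, respectively. The errors may be any fixed function of $(x,v)$.

**Algorithms.** In each of $R\ge2$ rounds, each of $M$ clients makes up to $K$ passes, adapting to its own results. All results are shared when the round ends. Algorithms may be randomized. The *error* of an algorithm with output $\hat x$ is the supremum of $\mathbb EF(\hat x)-F^*$ over objectives and roundings.

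**Splitting.** An algorithm is *split with width $k$* if, before each round, it assigns each client an affine subspace of dimension at most $k$. The client's points lie in this subspace, and its directions are parallel to it. The algorithm uses a *fixed partition* if the coordinates are divided into blocks in advance, and each assignment frees one block and freezes the others at arbitrary values.

Throughout, $\ell=\log(2dMR)$. The letters $C,c$ denote positive absolute constants, and $C$ is sufficiently large when it appears in a hypothesis.

## 3 Scout: Split Training in Random Subspaces

In Scout, one client searches a random subspace for a point whose gradient is small compared with the decrease that follows it. The federation then computes the gradient at that point. Scout works with
$$f(x)=F(x)+\frac{L}{2dR^2}\|x\|^2 .$$

### 3.1 Assigning Subspaces at the Server-side

The server stores a model $x$ and a vector $p$, both initially zero. Iteration $t=1,\dots,\lfloor R/2\rfloor$ takes two rounds and has five steps.

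1. The server sends $x$, $p$ and a random seed to one client, the *scout*.
2. The scout returns two points $y$ and $x^+$.
3. The server sends $y$ to all clients and assigns at most $K$ coordinates to each.
4. The clients return their partial derivatives, which form an estimate $\hat g$ of $\nabla f(y)$.
5. The server sets $x\gets x^+$ and $p\gets p+t\hat g$.

The output is the final $x$.

### 3.2 Searching with Forward Passes on the Client-side

For at most three vectors, let $\mathrm{Min}(\cdot)$ minimize $f$ over their span to inverse-polynomial accuracy. This takes $O(\ell)$ passes. The scout computes
$$x_0=\mathrm{Min}(x,p),\qquad x_{i+1}=\mathrm{Min}(x_i,p,s_i),\qquad s_i\sim\mathcal N(0,I).$$
It also estimates $\|\nabla f(x_i)\|$ by the root mean square of $O(\ell)$ fresh Gaussian directional derivatives.

The steps are grouped into $\Theta(\ell)$ epochs of length $J=\Theta(K/\ell^2)$. Let $n_e$ be the smallest estimate in epoch $e$. The scout selects the first epoch with $n_{e+1}\ge n_e/2$, or the last epoch if there is none. It returns the point $y$ that attains $n_e$ in that epoch, together with its final iterate $x^+$.

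When $L<\ell^2\tau/K$, the search is skipped. In that case $y=x_0$, and the server sets $x^+=y-\hat g/(2L)$.

**Costs.** The seed determines all Gaussian directions in advance, so Scout is split with width $K$. Each client stores $O(d)$ numbers and uploads $O(K)$ coefficients per round.

## 4 Theoretical Analysis

We analyze (a) a limit on passes, (b) a limit on width alone, and (c) fixed partitions. The proofs are in Appendix C.

**Theorem 4.1 (Convergence of Scout).** *If $C\ell^3\le K\le d\le MK$ and $b\ge C\ell$, the error of Scout is at most*
$$C\min\Big\{L,\frac{\ell^2\tau}{K}\Big\}\frac{D^2}{R^2}.$$

**Theorem 4.2 (Lower Bound for All Algorithms).** *If $K\ge C(MR)^{12}$ and $d\ge CK(b+\ell)\ell^2$, every algorithm has error at least*
$$\frac{c}{\ell^2}\min\Big\{L,\frac{\tau}{K(b+\ell)\ell^2}\Big\}\frac{D^2}{R^2}.$$

**Discussion.** For polylogarithmic $b$, the two bounds agree up to logarithmic factors.

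**(a)** *Spry's budget.* Take $K=d/M$, with $M$ at least polylogarithmic and $d$ at least a fixed polynomial in $MR$. The optimal number of rounds for error $\varepsilon$ is
$$\widetilde\Theta\Big(D\sqrt{\min\{L,\ M\tau/d\}/\varepsilon}\Big).$$
Thus the largest Hessian eigenvalue can be replaced by $M$ times the average eigenvalue.

**(b)** *When local training helps.* Up to logarithms, it helps exactly when $K$ exceeds the effective rank. Scout then improves on the gradient baseline by a factor $KL/\tau$, and on the single-client baseline by a factor $R$.

**(c)** *Splitting loses nothing at this budget.* Theorem 4.2 allows clients to move in all $d$ dimensions.

**Theorem 4.3 (The Price of Freezing).** *Let $K$ be unlimited, $k\ge C\ell$ and $C\ell\le b\le\infty$. Put*
$$\mathcal E=\min\Big\{\frac{L}{R^2},\frac{\tau}{kR^3}\Big\}D^2 .$$

*(i) If $k\le d$ and $M\ge CR^8\ell\,d/\min\{k,\tau/L\}$, some split algorithm of width $k$ has error at most $C\mathcal E$.*

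*(ii) If $d\ge CkR^3$, every split algorithm of width $k$ has error at least $c\,\mathcal E$.*

**Discussion.** Part (ii) holds even if each client reports the entire restriction of $F$ to its subspace. Without freezing, such a client would finish in one round.

The ranges of Theorems 4.1–4.3 overlap. For example, take $\tau=kL$, let $d/k$ and $M$ be suitable polynomials in $R$ and $\ell$, and let $k$ be large. In this range, raising the number of passes from $k$ to infinity improves the optimal error by a factor $\widetilde\Theta(R)$.

**Theorem 4.4 (Fixed Partitions).** *Let $\ell'=\ell+\log K$, and suppose that two blocks each have at least $CR^3\ell'$ coordinates. Even with exact passes, every algorithm using this partition has error at least*
$$c\min\Big\{\frac L{R^2},\frac{\tau}{\ell'R^3}\Big\}D^2 .$$

**Discussion.** Spry's cyclic assignment of layers is a fixed partition. Its shared classifier head does not affect the bound, because the hard objective can ignore those coordinates. Up to logarithms, Scout improves on every such method by a factor of at least $K/\max\{\tau/L,R\}$.

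## 5 Conclusion

The benefit of splitting depends on the Hessian trace and on how the subspaces are chosen. With $K$ passes per client, random subspaces reduce the effective smoothness to about $\tau/K$, and no algorithm does better in the range of Theorem 4.2. Unlimited work inside the subspaces gains one further power of $R$. A fixed division into layers gains almost nothing from larger blocks or longer local training in the worst case.

## A Related Work

**Forward-only and Partial Training in FL.** Gradient-free federated methods have been derived from minibatch and single-machine acceleration [6]. Convergence guarantees for particular block and subspace methods appear in [2, 7, 8]. We use the communication model of [5] with a different oracle. We know of no earlier matching bounds for clients confined to subspaces.

**Low Effective Rank.** Trace-dependent guarantees for sequential methods appear in [3, 4]. Recent lower bounds count sequential queries for convex objectives [9] and for nonconvex objectives of low trace [10]. They do not distinguish local passes from rounds.

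**Acceleration.** Scout's outer loop is Nemirovski's acceleration by low-dimensional minimization [11], and its inner steps adapt random pursuit [12]. The new step is to charge a whole local run to one gradient that has the orthogonality required by the outer loop.

The exponent in Theorem 4.3(i) comes from ball acceleration [13], for which we give a short proof. Gaussian smoothing at scale $\sigma$ is combined with acceleration in [14, 15], where one parallel round reveals the smoothed objective within radius about $\sigma$. We show that subspaces of dimension $k$ extend this radius to order $\sigma\sqrt k$.

**Lower Bounds.** Hidden chains with flat regions follow [16, 17]. The rotation problem in Appendix C.5 is related to pointer chasing [18] and to Raz's problem [19]. To our knowledge, its analysis with preprocessing and its use inside a convex objective are new.

## B Limitations and Future Work

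Our upper bounds assume a common convex objective without sampling noise. The lower bounds also apply to any stochastic or heterogeneous model that contains this case. We report no experiments.

The algorithm of Theorem 4.3(i) uses exponentially many passes and exponentially long messages. Its purpose is to show that the lower bound is exact. We have not optimized the polynomial conditions in Theorems 4.2 and 4.3, and they lie far beyond current deployments. We do not determine the optimal rates for $MK<d$, or for unlimited passes with $d\ll kR^3$.

## C Proofs

### C.1 Basics

We rescale so that $L=D=1$, and hence $1\le\tau\le d$. We use Gaussian concentration and three other standard facts.

**Smoothing.** Let $F_\sigma(x)=\mathbb EF(x+\sigma s)$ with $s\sim\mathcal N(0,I)$. By the heat equation, $F_\sigma$ is nondecreasing in $\sigma$, and
$$F\le F_\sigma\le F+\tau\sigma^2/2.\tag{1}$$

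**Random directions.** Let $u$ be uniform on $S^{n-1}$, and let $P$ be an orthogonal projector of rank at most $k$. Then
$$\Pr(\|Pu\|>t)\le e^{-cnt^2}\quad\text{whenever }nt^2\ge Ck.\tag{2}$$

**Random rotations** [20, Chapter 5]. Let $O$ be Haar on $SO(m)$ with $m\ge3$, and let $\Phi$ be $\alpha$-Lipschitz in the Frobenius norm. Then
$$\Pr(\Phi(O)>\mathbb E\Phi+\alpha t)\le e^{-cmt^2}.\tag{3}$$
Integrating this tail gives, for every event $\mathcal R$,
$$\mathbb E[\Phi\mid\mathcal R]\le\mathbb E\Phi+C\alpha\sqrt{\big(1+\log(1/\Pr\mathcal R)\big)/m}.\tag{4}$$

### C.2 Convergence Rate of Scout

The function $f$ is $2$-smooth and has Hessian trace at most $2\tau$. Put $P=2dR$. Since $F(0)-F^*\le1/2$, every point with $f(x)\le f(0)+1$ satisfies $\|x\|\le P$ and $\|\nabla f(x)\|\le3$.

Let $\gamma=P^{-C_0}$ for a large constant $C_0$. Write $\epsilon$ for any quantity bounded by $P^{C}\sqrt\gamma$, with $C$ independent of $C_0$. Choosing $C_0$ large makes all such quantities below smaller than $P^{-3}$. For $b\ge C\ell$, the oracle errors on the ball of radius $P$ are at most $\gamma^2$.

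On a subspace $V$ of dimension at most three, the ellipsoid method with approximate values and gradients [21] finds $z\in V$ with $f(z)\le\min_Vf+\gamma$ in $O(\log(P/\gamma))$ passes. This implements $\mathrm{Min}$. Since $0\in V$ and $f$ is $2$-smooth,
$$f(z)\le f(0)+\gamma,\qquad\|P_V\nabla f(z)\|\le2\sqrt\gamma.\tag{5}$$

**Lemma C.1 (One Local Step).** *Given $x_i$, with probability at least $1/2$,*
$$f(x_{i+1})\le f(x_i)-\frac{\|\nabla f(x_i)\|^2}{320\tau}+\gamma.$$

*Proof.* Let $g=\nabla f(x_i)$ and $\sigma=\|g\|/(80\tau)$. The two quantities
$$f(x_i\pm\sigma s_i)-f(x_i)\mp\sigma\langle g,s_i\rangle$$
are nonnegative. By (1) applied to $f$, each has mean at most $\tau\sigma^2$. Their sum is therefore at most $20\tau\sigma^2$ with probability at least $0.9$.

Also, $|\langle g,s_i\rangle|\ge\|g\|/2$ with probability at least $0.6$. When both events hold, one of the points $x_i\pm\sigma s_i$ decreases $f$ by at least $\sigma\|g\|/2-20\tau\sigma^2=\|g\|^2/(320\tau)$. ∎

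**Lemma C.2 (One Local Run).** *Let $\lambda=10^5\tau/J$ and $g=\nabla f(y)$. With probability at least $1-P^{-5}$,*
$$|\langle g,y\rangle|+|\langle g,p\rangle|\le\epsilon,\qquad f(y)\le f(x)+\epsilon,\qquad f(x^+)\le f(y)-\frac{\|g\|^2}{\lambda}+\epsilon.\tag{6}$$

*Proof.* The point $y$ is an output of $\mathrm{Min}$ on a subspace containing $y$ and $p$, and $\|p\|\le4R^2$. So (5) gives the first claim. Each step increases $f$ by at most $\gamma$, which gives the second.

Since $J\ge C\ell$, Azuma's inequality and chi-squared concentration show that the following both hold with probability at least $1-P^{-5}$:

- At least $J/4$ steps of every epoch satisfy the conclusion of Lemma C.1.
- Every norm estimate is correct within a factor of two, up to an additive $\epsilon$.

Epoch $e$ then decreases $f$ by at least $Jn_e^2/(5120\tau)-\epsilon$.

Suppose the selected epoch satisfies $n_{e+1}\ge n_e/2$. Then $n_{e+1}\ge\|g\|/4-\epsilon$. Epoch $e+1$ comes after $y$, so its decrease proves the third claim.

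Otherwise the estimates halve in each of the $\Theta(\ell)$ epochs. With enough epochs this gives $\|g\|\le\epsilon$, and the third claim follows from $1/\lambda\le P$. ∎

If the search is skipped, smoothness gives (6) with $\lambda=4$. This case needs only $K\ge C\ell$.

*Proof of Theorem 4.1.* Let $y_t,g_t,p_t$ be the values in iteration $t$. Let $\Delta_t$ be the value of $f(x)-f(x^*)$ after that iteration, and put $A_t=t(t+1)/2$. By (6) and convexity,
$$f(y_t)-f(x^*)\le\Delta_{t-1}+\epsilon,\qquad f(y_t)-f(x^*)\le-\langle g_t,x^*\rangle+\epsilon.$$
Weight these by $A_{t-1}$ and $t$, and apply the last part of (6). This gives
$$A_t\Delta_t\le A_{t-1}\Delta_{t-1}-t\langle g_t,x^*\rangle-\frac{t^2\|g_t\|^2}{2\lambda}+\epsilon.$$
We have $\|p_t-p_{t-1}-tg_t\|\le\epsilon$ and $|\langle g_t,p_{t-1}\rangle|\le\epsilon$. Hence $\|p_T\|^2\le\sum_tt^2\|g_t\|^2+\epsilon$. Summing up to $T=\lfloor R/2\rfloor$,
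$$A_T\Delta_T\le\|p_T\|-\frac{\|p_T\|^2}{2\lambda}+\epsilon\le\frac\lambda2+\epsilon.$$
Removing the regularizer costs at most $1/(2dR^2)$. The gap is always at most $2$, and the total failure probability is at most $P^{-4}$. Both contributions are within the stated bound. ∎

### C.3 The Cubic Rate

Put $k'=k-2$.

**Lemma C.3 (Sampling inside a Random Subspace).** *Let $S\in\mathbb R^{d\times k'}$ have independent standard Gaussian entries, and fix $z$ with $\|z\|\le\sigma\sqrt{k'}/4$. From $S$, $z$ and independent randomness, one can compute a unit vector $w$ such that $\sigma Sw$ coincides with an $\mathcal N(z,\sigma^2I)$ vector, except with probability $Ce^{-ck}$.*

*Proof.* Write $z=\|z\|e$ with $e$ a unit vector. Put $s=S^\top e$ and $\theta=\|z\|/\sigma+\zeta$, where $\zeta\sim\mathcal N(0,1)$ is independent.

Except with probability $Ce^{-ck}$, we have $|\theta|\le\sqrt{k'}/2\le\|s\|$. Choose a unit vector $w$ as a function of $(s,\theta)$ so that $\langle s,w\rangle=\theta$ on this event.

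The matrix $(I-ee^\top)S$ is independent of $(s,\theta)$. Therefore $\sigma\theta e+\sigma(I-ee^\top)Sw$ has law $\mathcal N(z,\sigma^2I)$. It equals $\sigma Sw$ whenever $\langle s,w\rangle=\theta$. ∎

Let $\Delta_0=128\tau/k'$. For $\Delta\le\Delta_0$, define
$$\sigma^2=\frac{\Delta}{8\tau},\qquad\rho=\frac{\sigma\sqrt{k'}}4=\sqrt{\frac\Delta{\Delta_0}},\qquad f_\Delta(x)=F_\sigma(x)+\frac{\Delta}{16}\|x\|^2.$$
By (1), we have $F\le f_{\Delta/2}\le f_\Delta$ and $f_\Delta(x^*)\le F^*+\Delta/8$.

**Lemma C.4 (One Round Minimizes over a Cylinder).** *Let $\Delta\ge\Delta_0/R^3$. Let $E$ be a subspace of dimension at most two, and let $Q=\{z:\operatorname{dist}(z,E)\le\rho\}$. Suppose that $\min_Qf_\Delta\le F^*+2\Delta$. Then one round yields $x\in Q$ with $\|x\|\le6$ such that, with probability at least $1-(dR)^{-5}$,*
$$f_\Delta(x)\le\min_Qf_\Delta+\gamma,\qquad\gamma=\frac{\Delta}{16R^4}.$$

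*Proof.* Put $\beta=cR^{-4}$. The regularizer places the minimizer in the ball of radius $6$. On that ball, $f_\Delta$ is $CkR^3\Delta$-Lipschitz. Hence the part of $Q$ in this ball has a net of size $e^{Cd\ell}$ that contains a point within $\beta\Delta$ of the minimum value.

Assign each client the subspace $E+\operatorname{range}(S)$, with an independent $S$. For a net point $z$, apply Lemma C.3 to $z-P_Ez$ and add $P_Ez$. This gives a point in the client's subspace that is distributed as $\mathcal N(z,\sigma^2I)$, up to the stated failure probability. The client reports the value of $F$ at this point, for every $z$ in the net.

Fix $z$ and a group of $n_0=\lceil Ck/(\beta^2\tau)\rceil$ clients. Write $\mu=F_\sigma(z)-F^*$. Smoothness makes $\sqrt{F-F^*}$ a $1$-Lipschitz function. Its root mean square over $n_0$ exact Gaussian samples is thus a $(\sigma/\sqrt{n_0})$-Lipschitz function of standard Gaussians, with second moment $\mu$. By Gaussian concentration, it lies within $\beta\sqrt\Delta$ of $\sqrt\mu$, except with probability $2e^{-k/2}$.

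Each queried point has norm at most $Cd$, except with probability $e^{-d}$, so rounding contributes at most $\beta\Delta$. Since $k\ge C\ell$, a union bound within the group shows that its average differs from $F_\sigma(z)$ by at most
$$\beta(\mu+3\Delta),\tag{7}$$
except with probability $e^{-ck}$.

Take the median over $\lceil Cd\ell/k\rceil$ groups. The hypothesis on $M$ provides enough clients. The median violates (7) with probability at most $e^{-Cd\ell}$, where the constant can be made as large as needed. So (7) holds on the whole net with the required probability.

The server adds the known regularizer and picks the net point with the least estimate. By (7), its value exceeds the minimum by at most $C\beta\Delta\le\gamma$. ∎

**Lemma C.5 (Halving the Gap).** *Suppose that $f_\Delta(x_0)\le F^*+\Delta$ and $T=\lceil(16/\rho)^{2/3}\rceil+1\le R$. Then $T$ successful applications of Lemma C.4 give $x_T$ with $f_\Delta(x_T)\le F^*+\Delta/2$.*

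*Proof.* Write $f=f_\Delta$ and set $p_0=0$. At step $t$, apply Lemma C.4 with $E_t=\operatorname{span}\{x_{t-1},p_{t-1}\}$ to obtain $x_t$. Then set
$$p_t=p_{t-1}+(x_t-P_{E_t}x_t)/\rho.$$
Each increment has norm at most one and is orthogonal to $p_{t-1}$. Hence $\|p_T\|\le\sqrt T$.

The condition $T\le R$ gives $\Delta\ge\Delta_0/R^3$ and $\gamma\le\Delta\rho^2/(16T)$. Also $f(x_t)\le f(x_{t-1})+\gamma$, so the hypotheses of Lemma C.4 persist. Let $y_t$ be the exact minimizer over the cylinder. Strong convexity gives $\|x_t-y_t\|\le\rho/\sqrt T$.

Suppose that $f(x_T)>F^*+\Delta/2$. Then $f(y_t)\ge f(x_T)-T\gamma\ge f(x^*)+\Delta/4$ for every $t$. Thus $g_t=\nabla f(y_t)$ is nonzero. The optimality condition gives $g_t=-\|g_t\|\nu_t$, where $\nu_t=(y_t-P_{E_t}y_t)/\rho$ is a unit vector.

Convexity, applied at $x_{t-1}$ and at $x^*$, yields
$$\rho\|g_t\|\le f(x_{t-1})-f(y_t),\qquad\Delta/4\le\|g_t\|\langle\nu_t,x^*\rangle.$$
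The first inequality gives $\sum_t\|g_t\|\le2\Delta/\rho$. Since $\|\sum_t\nu_t\|\le\|p_T\|+\sqrt T\le2\sqrt T$, the second gives $\sum_t1/\|g_t\|\le8\sqrt T/\Delta$. By Cauchy–Schwarz, $T^2\le16\sqrt T/\rho$. This contradicts the choice of $T$. ∎

*Proof of Theorem 4.3(i).* First apply Lemma C.4 with $\Delta=\Delta_0$ and $E=\{0\}$. Here $\rho=1$, so the cylinder contains $x^*$, and the result satisfies $f_{\Delta_0}\le F^*+\Delta_0$.

Next apply Lemma C.5 with $\Delta=\Delta_0,\Delta_0/2,\dots$ for as long as the rounds allow. The $j$th application costs $O(2^{j/3})$ rounds, so the final gap is $O(\Delta_0/R^3)$. On failure the gap is at most $25$, which contributes less than this in expectation.

The bound $C/R^2$ follows from Scout with $K=k$ and the search skipped. ∎

### C.4 Lower Bounds for Split Algorithms

All our hard objectives depend on only $n\le d$ coordinates, and we identify a point with those coordinates. They share the following construction.

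Let $\varrho(t)=\int_0^t\min\{1,\max\{s,0\}\}\,ds$ and $\psi(\alpha,\beta)=\alpha+\varrho(\beta-\alpha)$. The function $\psi$ is convex and nondecreasing in both arguments. It equals $\alpha$ when $\beta\le\alpha$, and it is always at least $\max\{\alpha,\beta-1/2\}$.

Fix $0<a\le1$, and put $\delta=a/(16N)$ and $[x]=\sqrt{1+\|x\|^2}$. Let $p_1,\dots,p_N$ and $q_1,\dots,q_N$ be the columns of two matrices of operator norm at most $2$. Define
$$t_1(x)=a-\langle p_1,x\rangle,\qquad t_s(x)=\langle q_{s-1}-p_s,x\rangle\quad(2\le s\le N),$$
$$H(x)=\delta^2\sum_{s=1}^N\psi\big([x],\,t_s(x)/\delta\big).$$
We call the summands *links*. To *remove* a link is to replace it by $\delta^2[x]$.

**Lemma C.6 (The Chain).**

*(a) $H$ is convex and $C$-smooth, and $\operatorname{tr}\nabla^2H\le C(N+N\delta^2n)$.*

*(b) $H(x)\ge N\delta^2[x]$, with equality if all $t_s(x)\le\delta$.*

*(c) If $\sum_st_s(x)\ge a-N\delta[x]-\theta$, then $H(x)\ge7N\delta^2-\delta\theta/2$.*

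*(d) If $s\ge2$ and $|\langle q_{s-1},x\rangle|,|\langle p_s,x\rangle|\le\delta\|x\|/2$, removing link $s$ changes neither the value nor the gradient at $x$.*

*Proof.* Convexity, (b) and (d) follow from the properties of $\psi$. Almost everywhere,
$$\nabla^2H\preceq N\delta^2I+\sum_s(\nabla t_s-\delta\nabla[x])(\nabla t_s-\delta\nabla[x])^\top,$$
which gives the rest of (a). For (c), average the bound in (b) with $H\ge\delta\sum_st_s-N\delta^2/2$. ∎

Each proof below draws a random objective and fixes the algorithm's seed. It then considers an *ideal run*, in which certain links are removed from the answers. If every query of the ideal run satisfies (d) for all its removed links, induction shows that the real and ideal runs coincide. A gap that occurs with probability at least $1/2$ then gives the lower bound by averaging.

In the next two proofs, $p_s=q_s=u_s$ are orthonormal and $a=N^{-1/2}$. At $a\sum_su_s$, all $t_s$ vanish. By (b), $\min H\le\sqrt2N\delta^2$, and the minimum is attained in the unit ball. Since $\sum_st_s(x)=a-\langle u_N,x\rangle$, part (c) gives
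$$|\langle u_N,x\rangle|\le\delta\|x\|/2\quad\Longrightarrow\quad H(x)-\min H\ge5N\delta^2\ge c/N^2.\tag{8}$$

*Proof of Theorem 4.3(ii).* Take $N=R+1$ and $n=CkN^3$, and draw the orthonormal vectors uniformly. In round $r$ of the ideal run, remove all links after the $r$th.

The subspaces assigned for round $r$ depend only on $u_1,\dots,u_{r-1}$. Each lies in a linear subspace of dimension at most $k+1$. Given $u_1,\dots,u_{r-1}$, every $u_s$ with $s\ge r$ is uniform on the sphere of their orthogonal complement. By (2), its projection onto any one of these linear subspaces exceeds $\delta/2$ with probability at most $e^{-k}$. Outside this event, (d) holds on the whole assigned subspace.

The same bound applies to $u_N$ and the output. Since $k\ge C\ell$, a union bound shows that, with probability at least $1/2$, the runs coincide and (8) applies.

The trace of $H$ is at most $CkN$. Taking $F=c\min\{1,\tau/(kN)\}H$ proves the claim. ∎

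*Proof of Theorem 4.4.* Take $N=2R+1$, and use $n/2=CN^3\ell'$ coordinates from each of the two blocks. Draw uniformly random orthonormal vectors $u_s$, in the first block for odd $s$ and in the second block for even $s$.

In round $r$ of the ideal run, keep the first $2r-1$ links for clients training the second block. Keep the first $2r$ links for all other clients. The assignments for round $r$ then depend only on $u_1,\dots,u_{2r-2}$.

For a client training the second block, the removed links involve $u_{2r-1},u_{2r},\dots$. The block containing $u_{2r-1}$ is frozen at a value chosen before the round. The client's queries depend only on $u_1,\dots,u_{2r-1}$.

For any other client, the removed links involve $u_{2r},u_{2r+1},\dots$. The block containing $u_{2r}$ is frozen, and the queries depend only on $u_1,\dots,u_{2r}$.

Thus every inner product in (d) pairs a conditionally uniform direction with a fixed vector. The same holds for $u_N$ and the output. By (2) and a union bound over $O(MKRN)$ inner products, the runs coincide and (8) applies with probability at least $1/2$.

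The trace of $H$ is at most $CN\ell'$. Take $F=c\min\{1,\tau/(N\ell')\}H$. ∎

### C.5 Passing a Vector through Random Rotations

To prove Theorem 4.2, we separate consecutive links by a product of rotations. We first show that a client with few passes cannot apply this product to a new vector, even after many earlier rounds.

Let $O_1,\dots,O_h$ be independent Haar matrices in $SO(m)$, held by $h$ players. The players write on a common board according to a deterministic protocol with two phases:

1. They write a string $\pi_0$ of $A$ bits.
2. An independent uniform unit vector $u$ is posted, and they write a string $\pi$ of $B$ bits.

Put $Z=(\pi_0,u,\pi)$, $w_0=u$ and $w_j=O_jw_{j-1}$. Each value of $Z$ corresponds to a product set of inputs. The matrices are therefore independent given $Z$, and likewise given $\pi_0$. We assume $B\le cm$ for a small constant $c$, and put $\eta=C\sqrt{A+1}/m$.

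**Lemma C.7 (One Rotation).** *Fix $j$, and let $\nu_Z$ be the law of $w_{j-1}$ given $Z$. For each $Z$, let $\Psi_Z$ be a $1$-Lipschitz function on the sphere with mean zero under the uniform measure. Suppose that*
$$\phi_Z(O)=\int\Psi_Z(Ow)\,\nu_Z(dw)$$
*is $\alpha_Z$-Lipschitz in the Frobenius norm. Then $\mathbb E\Psi_Z(w_j)\le\frac14\mathbb E\alpha_Z+\eta$.*

*Proof.* Set $\Psi_Z=\alpha_Z=0$ when the product set of $Z$ has measure zero. Fix $\pi_0$, with product set $\mathcal R_1\times\dots\times\mathcal R_h$.

For $O'\in\mathcal R_j$, let $\mathbb E_{O'}$ denote expectation when player $j$ holds $O'$, the other matrices are drawn from their sets, and $u$ is uniform. For all $O\in SO(m)$, define
$$\Phi(O)=\sup_{O'\in\mathcal R_j}\mathbb E_{O'}\big[\Psi_Z(Ow_{j-1})-\alpha_Z/4\big].$$

Under each $\mathbb E_{O'}$, the vector $w_{j-1}$ is uniform, because $u$ is independent of the matrices. Hence $\mathbb E_{O'}\|(O-\tilde O)w_{j-1}\|\le\|O-\tilde O\|_F/\sqrt m$. It follows that $\Phi$ is $m^{-1/2}$-Lipschitz.

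By the product structure, $w_{j-1}$ given $Z$ has law $\nu_Z$ whatever $O'$ is. Therefore
$$\Phi(O)\le\mathbb E_u\sum_\pi\big(\phi_Z(O)-\alpha_Z/4\big)_+ .$$
Under the Haar measure, $\phi_Z$ has mean zero, and it is bounded by $2$. By (3), each summand has mean at most $2e^{-c'm}$. So the Haar mean of $\Phi$ is at most $2^{B+1}e^{-c'm}\le C/m$.

Now choose $O'=O$ in the supremum and apply (4):
$$\mathbb E[\Psi_Z(w_j)-\alpha_Z/4\mid\pi_0]\le\mathbb E[\Phi\mid\mathcal R_j]\le\frac Cm\sqrt{1+\log\frac1{\Pr\mathcal R_j}}.$$
Finally, $\Pr\mathcal R_j\ge\Pr(\pi_0)$ and $\mathbb E\log(1/\Pr(\pi_0))\le A$. Jensen's inequality completes the proof. ∎

**Lemma C.8 (A Product of Rotations).** *Let $z_1,\dots,z_K$ be functions of $Z$ with norm at most one. Then*
$$\mathbb E\max_{i\le K}|\langle z_i,w_h\rangle|\le C\Big(2^{-h/2}+\Big(\frac{A+1}{m^2}\Big)^{1/4}+\sqrt{\frac{\log(2K)}m}\Big).$$

*Proof.* We may assume $A+1\le m^2$. Let $\Sigma_j=\mathbb E[w_jw_j^\top\mid Z]-I/m$. This matrix has trace zero, and $\|\Sigma_0\|_F\le1$.

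Apply Lemma C.7 to $\Psi_Z(w)=\frac12w^\top Yw$, where $Y=\Sigma_j/\|\Sigma_j\|_F$, or $Y=0$ if $\Sigma_j=0$. Here $\phi_Z(O)=\frac12\langle Y,O\Sigma_{j-1}O^\top\rangle$, which is $\|\Sigma_{j-1}\|_F$-Lipschitz. The lemma gives
$$\mathbb E\|\Sigma_j\|_F\le\tfrac12\mathbb E\|\Sigma_{j-1}\|_F+2\eta.$$
Hence $\mathbb E\|\Sigma_{h-1}\|_F\le2^{1-h}+4\eta$.

For the last rotation, let $\Psi_Z(w)$ be $\max_i|\langle z_i,w\rangle|$ minus its uniform mean. That mean is at most $C\sqrt{\log(2K)/m}$. By Cauchy–Schwarz,
$$\int\|(O-\tilde O)w\|\,\nu_Z(dw)\le\big(\|\Sigma_{h-1}\|_F+1/m\big)^{1/2}\|O-\tilde O\|_F .$$
So Lemma C.7 applies with $\alpha_Z=(\|\Sigma_{h-1}\|_F+1/m)^{1/2}$. Jensen's inequality gives the result. ∎

### C.6 Lower Bound for All Algorithms

*Proof of Theorem 4.2.*

**The objective.** Set
$$N=R+1,\qquad h=\lceil C\log(2MR)\rceil,\qquad m=\lceil CKh(b+h)\rceil,\qquad a=(2(h+1)N)^{-1/2}.$$
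The hypothesis on $d$ gives $n=(h+1)m\le d$. Write $x=(X_0,\dots,X_h)$ with $X_j\in\mathbb R^m$.

Draw Haar rotations $O_1,\dots,O_h$ and uniform unit vectors $u_1,\dots,u_N$, all independent. Put $O=O_h\cdots O_1$. Let $\tilde w_s$ be obtained by applying the rotations to $u_s$ in order, rounding after each one to a fixed $\delta/(8h)$-net of the sphere. Then $\|\tilde w_s-Ou_s\|\le\delta/8$, and a net point takes $O(mh)$ bits to describe.

Let $p_s$ equal $u_s$ in block $0$, and let $q_s$ equal $\tilde w_s$ in block $h$. Both vanish in the other blocks. Define
$$W(x)=\frac h2\sum_{j=1}^h\|X_j-O_jX_{j-1}\|^2,\qquad F_0=W+H.$$

By (2), with probability at least $0.9$ we have $|\langle u_s,u_{s'}\rangle|\le1/(64N^2)$ for all $s\ne s'$. Call such a draw *valid*. For a valid draw, Lemma C.6 applies. The function $F_0$ is then convex and $Ch$-smooth, with Hessian trace at most $Ch^2m$.

**The gap.** Consider a valid draw, and take $X_0=a\sum_su_s$ and $X_j=O_jX_{j-1}$. This point has norm at most one, and $W$ vanishes there. Moreover, $|\langle u_s,X_0\rangle-a|\le\delta/4$ for all $s$, so all $t_s\le\delta$. By Lemma C.6(b), $\min F_0\le\sqrt2N\delta^2$, and the minimum is attained in the unit ball.

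For any $x$, we have $\|X_h-OX_0\|\le\sqrt{2W(x)}$. Also $\|\sum_{s<N}u_s\|\le\sqrt{2N}$. If $|\langle p_N,x\rangle|\le\delta\|x\|/2$, it follows that
$$\sum_st_s(x)=a-\langle p_N,x\rangle+\sum_{s<N}\langle q_s-p_s,x\rangle\ge a-N\delta[x]-2\sqrt{NW(x)}.$$
Lemma C.6(c) gives $F_0(x)\ge W+7N\delta^2-\delta\sqrt{NW}\ge6N\delta^2$. For such $x$, therefore,
$$F_0(x)-\min F_0\ge4N\delta^2\ge\frac{c}{hN^2}.\tag{9}$$

**The oracle.** The oracle evaluates $H$ exactly. It rounds each summand of $W$ to a multiple of $2^{-b}(1+\|x\|)^2/h$. It rounds each summand's directional derivative to a multiple of $2^{-b}(1+\|x\|)/h$. The total errors are admissible.

Each rounded number depends on a single $O_j$ and takes $O(b+h)$ bits. The $K$ passes of one client therefore use $B\le CKh(b+h)$ bits. We choose the constant in $m$ so that $B\le cm$.

**The ideal run.** In round $r$, remove all links after the $r$th. The answers in this round depend only on the rotations and on $u_1,\dots,u_r$.

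For $s>r$, both $u_s$ and $Ou_s$ are uniform given the queries of round $r$. By (2), with probability at least $0.9$, every query $x$ in every round $r$ satisfies
$$|\langle u_s,X_0\rangle|,\ |\langle Ou_s,X_h\rangle|\le\delta\|x\|/4\qquad\text{for all }s>r,$$
and the output satisfies the same bounds for $s=N$.

It remains to control $\langle Ou_r,X_h\rangle$ during round $r$. Fix a client and condition on $u_1,\dots,u_{r-1}$. The $h$ players can simulate this client as follows.

- In the first phase, they write the rounded numbers for all clients in all earlier rounds. They also write the net points leading to $\tilde w_1,\dots,\tilde w_{r-1}$. This takes $A\le CmR(M+h^2)$ bits and does not involve $u_r$.
- Then $u_r$ is posted. The retained links are now public, so the players simulate the client's $K$ passes with $B$ bits.

Apply Lemma C.8 to the vectors $X_h/\|x\|$ of the client's nonzero queries. The expected maximum of $|\langle Ou_r,X_h\rangle|/\|x\|$ is at most
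$$C\Big(2^{-h/2}+\Big(\frac{R(M+h^2)}m\Big)^{1/4}+\sqrt{\frac{\log(2K)}m}\Big)\le\frac{\delta}{40MR}.$$
The last inequality uses $\delta^{-2}\le ChR^3$, the choice of $h$, and $m\ge K\ge C(MR)^{12}$.

By Markov's inequality and a union bound over clients and rounds, all these maxima are at most $\delta/4$ with probability at least $0.9$. Replacing $Ou_s$ by $\tilde w_s$ adds at most $\delta/8$. So Lemma C.6(d) holds for every removed link at every query.

**Conclusion.** With probability at least $0.7$, the draw is valid, the real and ideal runs coincide, and the output satisfies (9). For valid draws,
$$F=c\min\Big\{\frac1h,\frac{\tau}{h^2m}\Big\}F_0$$
belongs to the class of Section 2, and the scaled oracle remains admissible. For some such $F$, the algorithm's expected gap is therefore at least
$$\frac{c}{h^2N^2}\min\Big\{1,\frac{\tau}{hm}\Big\}.$$
Since $h\le C\ell$ and $hm\le CK(b+\ell)\ell^2$, the theorem follows. ∎
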